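# Learning Separated Mixtures of Graphs from Final Infected Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Epidemics spread on one of $K$ unknown weighted undirected graphs, and we record only the set of nodes that each epidemic eventually infects. The label, the source, the infection times and the infectors are all hidden. For every fixed $K$, we recover the graphs, their weights and their priors to precision $\epsilon$ from $O(N\log N/\epsilon^2)$ such sets, where $N$ is the number of nodes. The running time is nearly linear in the number of samples. The dependence on $N$ and $\epsilon$ is optimal, even for an observer from whom nothing about the cascades is hidden.

We assume that the graphs are connected, edge-separated and of bounded degree, with weights bounded away from 0 and 1 and priors bounded away from 0. We also need two structural conditions. The epidemic must be subcritical next to local cut vertices, and each graph must branch near every node, along shortest paths of the union graph. These conditions cover arbitrary separated weights on a large torus, and subcritical weights on a large expander. Without the first condition, outbreaks of bounded size need not determine the mixture. Without the second, the mixture can be unidentifiable.

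## 1 Introduction

The spread of a disease or a rumor carries information about the network on which it travels. Recovering that network from the infection times of many cascades is well understood, both in discrete time [13] and in continuous time [1, 6]. These results assume that all cascades use the same network, and that their timing is known.

Hoffmann, Basu, Goel and Caramanis [10] removed the first assumption. In their model each cascade spreads on one of two graphs, and the label is hidden. They recover a balanced, edge-separated mixture whenever the union graph is connected and has at least three edges. They also give extensions to other priors and to some directed graphs. However, their observer sees who infected whom and when. The guarantee of Sharma et al. [14] for two components requires the state of every edge. Yuan et al. [16] fit multi-layer diffusion models with an EM-type algorithm.

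A separate line of work removes the second assumption, for a single graph. Amin et al. [2] learn network structure from seeds and final infected sets, and He et al. [9] learn influence functions from incomplete versions of such data. Hoffmann and Caramanis [11] recover the edges of a bounded-degree graph from infection status alone, and its weights from noisy times.

The two difficulties tend to occur together. One motivation in [10] is a poorly understood disease with several modes of transmission. For such a disease we can hardly expect to know who infected whom, and we may have only the list of cases in each outbreak. Can the networks be separated from these lists?

The estimators of [10] condition on the source and count transmissions along given edges, so none of them can be computed from a list of cases. General results on mixtures do not apply directly either. They concern product distributions [7, 15], or graphical models in which conditioning creates independent variables [3, 8]. We borrow three ideas from this literature: fixing part of a sample to make other parts independent, cancelling unwanted components with a product of linear tests, and aligning labels on overlaps. The new difficulty is that the probability of a set blends transmissions inside the set with failures on its boundary. As a result, graphs whose weights differ on every edge can look alike. Our main technical result is a contraction argument that controls this effect.

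### 1.1 Contributions

To our knowledge, these are the first guarantees for recovering a mixture of graphs from final infected sets, even for two components.

**Recovery:** For any fixed $K$ and unknown priors, we recover all edges, weights and priors. We assume separation and bounded degree (Condition 1), subcriticality next to local cut vertices (Condition 2), and local branching (Condition 3). The guarantee carries over to any richer observation, such as exact or noisy infection times.

**Identifiability:** Condition 3 cannot be dropped, even with infinitely many samples. The threshold in Condition 2 is sharp for algorithms which, like ours, use only outbreaks of bounded size.

**Sample Complexity:** Under these conditions, and with the other parameters fixed, $O(N\log N/\epsilon^2)$ samples suffice. We prove a matching lower bound that holds even when labels and transmissions are revealed. In the worst case over this class, hiding them costs only a constant factor.

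## 2 Preliminaries

### 2.1 Mixture Model

Let $V$ be a set of $N$ nodes, and fix $0<\Delta\le\mu\le 1/2$. A *weighting* $p$ gives each unordered pair $e$ of nodes a weight $p_e\in\{0\}\cup[\mu,1-\mu]$. The pairs of positive weight form a graph $G_p$.

A *mixture* consists of weightings $p^1,\dots,p^K$ and priors $\alpha_1,\dots,\alpha_K$ that sum to one. We take $K\ge2$. We write $G_k$ for $G_{p^k}$, and $G$ for the union of these graphs. Distances and balls $\mathrm{Ball}(v,\cdot)$ refer to $G$ unless another graph is named.

As in [10], the mixture is *$\Delta$-separated* if $|p^k_e-p^l_e|\ge\Delta$ whenever $k\ne l$ and $e$ is an edge of both $G_k$ and $G_l$. Since $\Delta\le\mu$, this inequality then holds for every edge of $G_k$. The graphs may have different edge sets.

### 2.2 Dynamics of the Spreading Process

Each cascade draws a label $k$ with probability $\alpha_k$ and, independently, a uniform source. A newly infected node makes one attempt on each susceptible neighbor and is then removed. An attempt along $e$ succeeds with probability $p^k_e$, independently of the others. Distinct cascades are independent.

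No edge is tried twice. The final infected set is therefore distributed as the connected component of the source when each edge $e$ is kept independently with probability $p_e^k$ [12].

### 2.3 Observation Model

A sample is the final infected set of a cascade, which we call an *outbreak*. Nothing else is observed.

Let $f_p(S)$ be the probability that $S$ is a connected component when edges are kept according to $p$. Then

$$\Pr(\text{outbreak}=S)=\frac{|S|}{N}X_S,\qquad\text{where } X_S:=\sum_k\alpha_kf_{p^k}(S).$$

### 2.4 Learning Objective

We want every edge set exactly, and every weight and prior within $\epsilon$, up to one permutation of the labels. The learner knows the numerical parameters in the conditions of Section 3, but not $G$.

### 2.5 When is this problem solvable?

For a single graph, outbreaks of size one and two suffice, because

$$\frac{f_p(\{a,b\})}{f_p(\{a\})f_p(\{b\})}=\frac{p_{ab}}{(1-p_{ab})^2}.$$

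For a mixture we see only sums over components, and this ratio no longer gives a weight. To isolate a component, we use larger sets with several distant tips that can be varied independently. This requires the graph to branch.

Isolating a component in this way only tells us how the probability of a large set changes when we modify a tip. Adding a node contributes one successful transmission, and also failures on all the other edges of that node. A larger weight can thus be offset by larger weights further on. On a regular tree the offset can be exact, by the classical duality between subcritical and supercritical branching processes [4]. We show that either subcriticality or the presence of short cycles prevents this.

## 3 Main Results

### 3.1 Mixtures of $K$ Undirected Graphs

**Condition 1.** The mixture is $\Delta$-separated, each $G_k$ is connected, $G$ has maximum degree at most $d$, and every prior is at least $\alpha_{\min}>0$.

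Fix an integer $g\ge0$ and a number $0<\gamma\le\mu/(g+3)$. A node $a$ is a *bottleneck*, or local cut vertex, of a graph if two of its neighbors are not joined by any path of length at most $g$ that avoids $a$. A weighting $p$ is *tame at $y$* if either $y$ has no neighbor in $G_p$ that is a bottleneck of $G_p$, or

$$\sum_{e\ni y}\frac{p_e}{1+p_e}\le1-\gamma.\tag{1}$$

**Condition 2.** Each $p^k$ is tame at every node.

On graphs without bottlenecks, this places no restriction on the weights. On any graph, it follows from the correlation decay assumption $\sum_{e\ni y}p_e\le1-\gamma$ of [13]. For a constant weight on a $d$-regular graph, the sum in (1) equals one exactly at $p=1/(d-1)$, the epidemic threshold of the $d$-regular tree.

Next, set

$$n=\left\lceil\frac1\gamma\log\frac{8d}{\mu\Delta}\right\rceil,\qquad R=(g+2)n+2,\qquad m=2K-1.$$

A *broom of $G_k$ at $v$* is a family of $m$ paths of $G_k$ starting at $v$ such that:

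- they have the same length, and are shortest paths in $G$;
- they share their first $R+1$ edges;
- their endpoints are at pairwise distance greater than $2R+2$.

**Condition 3.** Each $G_k$ has a broom of length at most $r$ at every node.

**Impossibility Result Under Infinite Samples**

**Claim 1.** *There is a constant $K$ with the following property. On arbitrarily large graphs of maximum degree three, two $K$-component mixtures with different sets of weightings have the same outbreak distribution. Both satisfy Conditions 1 and 2, with parameters independent of $N$.*

**Impossibility Result for Bounded Outbreaks**

**Claim 2.** *Fix $d\ge3$ and $\nu>0$. Every connected $d$-regular graph carries two mixtures with $K=2$ that have no weight in common, yet give the same probability to every outbreak with fewer nodes than the girth. Both satisfy Condition 1 with parameters depending only on $d$ and $\nu$, and all sums in (1) are at most $1+\nu$.*

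When the girth is large, the mixtures of Claim 2 also satisfy Condition 3, by Claim 3(c) below.

**Recoverability Result with Finite Samples**

**Theorem 1.** *Assume Conditions 1, 2 and 3, and let $\epsilon,\delta\in(0,1)$. There is an absolute constant $C$ such that, from*

$$M=\mu^{-CKdr}\,\frac{N}{\alpha_{\min}^2\epsilon^2}\log\frac N\delta$$

*outbreaks, Algorithm 1 recovers all $K$ edge sets exactly, and all weights and priors within $\epsilon$, with probability at least $1-\delta$. It reads only outbreaks with at most $2Kr$ nodes. When the parameters of the three conditions are fixed, it runs in time $O(M\operatorname{polylog}M)$.*

The next claim gives cases where the structural conditions hold. Part (b) shows that, for a common edge set, Condition 3 only excludes graphs that grow linearly around some node up to radius $r$. In particular, it holds with constant $r$ on all sufficiently large graphs of a bounded-degree expander family.

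**Claim 3.** *Let $W=2Kd^{3R+4}$.*

*(a) $G_k$ has a broom of length $\ell$ at $v$ if at least $W$ nodes are at distance $\ell$ from $v$ in both $G_k$ and $G$.*

*(b) If every $G_k$ equals $G$, and every ball of radius $r$ has more than $Wr$ nodes, then Condition 3 holds.*

*(c) If every $G_k$ has minimum degree at least three, $r\ge\log_2W$, and $G$ has girth greater than $2r$, then Condition 3 holds.*

*(d) Let $d=g=4$, $\gamma=\mu/7$ and $r=2K(R+2)$. If every $G_k$ is the same two-dimensional torus of side at least $4r$, then Conditions 2 and 3 hold for all weights in $[\mu,1-\mu]$.*

Claims 1–3 are proved in Appendix A.

### 3.2 Lower Bound

**Theorem 2.** *Let $K\ge2$, $\mu=\Delta=1/(16K)$ and $\epsilon\le\Delta/3$. Consider balanced $\Delta$-separated mixtures on a known two-dimensional torus with $N$ nodes. Learning their weights within $\epsilon$ with probability $2/3$ requires $\Omega(N\log N/\epsilon^2)$ cascades. This holds even if the label, the source and the result of every infection attempt are observed.*

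The proof is in Appendix C. By Claim 3(d), Theorem 1 applies to these mixtures when $N$ is large.

## 4 Mixtures of $K$ Undirected Graphs

We use the following constants:

$$\beta=\mu^{d(2R+2)},\qquad A=\frac{27}{\beta\mu\gamma},\qquad \tau_0=\frac{\Delta}{10A},\qquad \sigma=\mu^{dmr}\tau_0^m\beta^{m+1},$$

$$\epsilon_*=\frac{\epsilon\sigma}{10Kdr},\qquad \eta=\frac{\alpha_{\min}\,\sigma\,\epsilon_*}{16A}.$$

Let $\hat X_S$ be $N/|S|$ times the fraction of outbreaks equal to $S$. Let $\mathcal S_v$ be the family of subsets of $\mathrm{Ball}(v,2r)$ that are connected in $G$ and have at most $2Kr$ nodes.

A *candidate at $v$* is a $\Delta$-separated mixture $(\alpha'_j,q^j)_j$ whose weightings are supported on edges of $G$ meeting $\mathrm{Ball}(v,3r)$, and are tame at every node of $\mathrm{Ball}(v,2r)$. We write $X'_S=\sum_j\alpha'_jf_{q^j}(S)$.

The procedure FitLocal$(v)$ returns any $K$-component candidate with $|X'_S-\hat X_S|\le\eta$ for all $S\in\mathcal S_v$. The procedure FitLocal$(v,\hat p,\epsilon')$ also requires $|q^k_e-\hat p^k_e|\le\epsilon'$ for every $k$ and every edge $e$ meeting $\mathrm{Ball}(v,3r)$. Outputs are rounded within $\epsilon_*/8$, keeping zeros exact.

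> **Algorithm 1: Learn a mixture from outbreaks**
>
> 1. **Learn the edges.** Let the edges of $G$ be the pairs that occur as outbreaks.
> 2. **Fit.** For each $v$, let $q^{v,1},\dots,q^{v,K}$ be the weightings returned by FitLocal$(v)$.
> 3. **Match.** Link $(u,i)$ and $(v,j)$ if $q^{u,i}_{uv}$ and $q^{v,j}_{uv}$ are positive and differ by less than $\Delta/2$. Number the connected classes $1,\dots,K$. For each edge $e$, choose an endpoint $v$ and set $\hat p^k_e=q^{v,j}_e$, where $(v,j)$ is in class $k$.
> 4. **Refine.** Set $\epsilon'=\Delta/4$. While $\epsilon'>\epsilon_*$, run FitLocal$(v,\hat p,\epsilon')$ for every $v$, then replace each $\hat p_e^k$ by the value fitted at an endpoint of $e$, and halve $\epsilon'$.
> 5. **Return** $\hat p$, together with the priors from FitLocal$(v,\hat p,\epsilon')$ at any one node $v$.

### 4.1 Overview of Algorithm 1

Step 1 uses outbreaks of size two, as in [11]. The remaining steps follow the plan of [10]: solve small local problems, then make their labels consistent. A local fit may be wrong far from its center. We show that every local fit is nearly correct at its center, and that an error in the surrounding weights shrinks by a constant factor before it reaches the center. Repeating the fits then removes this error without enlarging the neighborhoods. This is why the size of the outbreaks we use does not depend on $\epsilon$.

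### 4.2 Learning from Ports and Brooms

#### 4.2.1 Outbreak probabilities

For a weighting $p$, define

$$o_e=\frac{p_e}{1-p_e},\qquad x_e=o_e(1+o_e),\qquad \theta_e=\log(1+o_e),\qquad L_v=\sum_{e\ni v}\theta_e.$$

We call $L_v$ the *load* of $v$. Let $F(S)$ be the sum of $\prod_{e\in H}o_e$ over the edge sets $H$ of connected spanning subgraphs on $S$. Then

$$f_p(S)=F(S)\prod_{e\text{ meets }S}(1-p_e)=F(S)\prod_{e\subseteq S}(1+o_e)\prod_{v\in S}e^{-L_v}.\tag{2}$$

This is at least $\mu^{d|S|}$ if $S$ is connected in $G_p$, and is zero otherwise. We write $T+a$ for $T\cup\{a\}$.

**Claim 4.** *(a) If $S\cap T=\{s\}$ and no edge joins $S\setminus\{s\}$ to $T\setminus\{s\}$, then $f_p(S\cup T)=f_p(S)f_p(T)/f_p(\{s\})$.*

*(b) If $S$ and $T$ are disjoint and joined by exactly one edge $e$, then $f_p(S\cup T)=x_ef_p(S)f_p(T)$. In particular, if $T$ is connected and $t$ is the only neighbor in $T$ of a node $a\notin T$, then*

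$$f_p(T+a)/f_p(T)=x_{ta}e^{-L_a}.\tag{3}$$

*(c) Let $T$ be connected, and let $t$ be the only neighbor in $T$ of each of $a,b\notin T$. Put $\omega=1/o_{ta}+1/o_{tb}$. Then*

$$\frac{f_p(T+a+b)f_p(T)}{f_p(T+a)f_p(T+b)}=1+\kappa,\qquad\text{where }\kappa=o_{ab}(2+o_{ab})+x_{ab}\,\omega.\tag{4}$$

*Proof.* The polynomial $F$ is multiplicative across a cut vertex, and a bridge $e$ contributes a factor $o_e$. With (2), this gives (a) and (b). For (c), we have $F(\{t,a,b\})=o_{ta}o_{tb}(1+o_{ab}+o_{ab}\omega)$. The ratio is therefore $(1+o_{ab})(1+o_{ab}+o_{ab}\omega)=1+\kappa$. This includes the case $o_{ab}=0$. ∎

#### 4.2.2 Ports

A *port for $p$* is a pair of nodes $(s,z)$ at distance $R+1$ in both $G$ and $G_p$. Its *region* is $U=\mathrm{Ball}(z,R)$. Its *test sets* are the sets $T$ with $s\in T\subseteq U+s$ and $|T|\le2R+2$. The *profile* of a weighting $q$ supported in $G$ is the function on test sets

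$$\varphi_q(T)=f_q(T)/f_q(\{s\})\ \in\ \{0\}\cup[\beta,\mu^{-d}].$$

Let $\|p-q\|_U$ be the largest value of $|p_e-q_e|$ over pairs $e$ meeting $U$.

**Lemma 1.** *Let $(s,z)$ be a port for $p$. Let $p$ and $q$ be supported in $G$ and tame at every node of $U$. Suppose that $\|\varphi_p-\varphi_q\|_\infty\le\tau\le\tau_0$. Then $G_p$ and $G_q$ have the same edges at $z$, and each such edge $e$ satisfies*

$$|p_e-q_e|\le\frac\Delta8\|p-q\|_U+A\tau<\frac\Delta4.$$

The proof is in Appendix B. It first uses (3) and (4) to bound the discrepancy in an edge by the discrepancy in the loads of its endpoints. It then bounds the discrepancy in a load by $1-\gamma$ times the largest one nearby. This contraction comes from (1) next to a bottleneck, and from a short cycle elsewhere.

#### 4.2.3 Brooms

**Lemma 2.** *Assume Conditions 1–3 and fix a node $v$.*

*(a) Consider a candidate at $v$ with at most $K$ components, such that $|X'_S-X_S|\le2\eta$ for all $S\in\mathcal S_v$. Then it has exactly $K$ components. Moreover, there is a bijection $k\mapsto j$ such that $p^k$ and $q^j$ have the same edges at $v$, and on these edges*

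$$|p^k_e-q^j_e|\le\frac\Delta8\|p^k-q^j\|_{\mathrm{Ball}(v,R)}+\frac{\epsilon_*}8<\frac\Delta4.\tag{5}$$

*(b) For each $k$ there is a functional $\Lambda(q)=\sum_{S\in\mathcal S_v}c_Sf_q(S)$ with $\sum_S|c_S|\le1$, such that $|\Lambda(p^k)|\ge\sigma$ and $\Lambda(p^l)=0$ for all $l\neq k$.*

*Proof.* Fix $k$ and a broom of $G_k$ at $v$, of length $\ell\le r$. Let $z_1,\dots,z_m$ be its endpoints, and let $z_0=v$. The *level* of a node is its distance from $v$. The paths share a node at level $R+1$ and end more than $2R+2$ apart, so $\ell>2R+2$.

**Factorization.** Let $B$ consist of the nodes of the broom at levels $R+1$ through $\ell-R-1$. It is connected in $G_k$. Let $s_0$ be its only node at level $R+1$, and let $s_i$ be the node of path $i$ at level $\ell-R-1$. Each $(s_i,z_i)$, for $0\le i\le m$, is a port for $p^k$. Denote its region by $U_i$ and its profiles by $\varphi_{q,i}$.

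The centers $z_i$ are more than $2R+2$ apart, so the regions are disjoint and no edge of $G$ joins two of them. The region $U_0$ lies at levels at most $R$. Hence it misses $B$, and its only neighbor in $B$ is $s_0$. For $i\ge1$, the region $U_i$ lies at levels at least $\ell-R$. Hence it misses $B$, and its neighbors in $B$ are among $s_1,\dots,s_m$. If $s_j$ is such a neighbor, then $z_i$ and $z_j$ are within distance $2R+2$, so $j=i$.

Claim 4(a) now gives, for every weighting $q$ supported in $G$ and all test sets $T_i$ of port $i$,

$$f_q(B\cup T_0\cup\dots\cup T_m)=f_q(B)\prod_{i=0}^m\varphi_{q,i}(T_i).\tag{6}$$

The set on the left lies in $\mathrm{Ball}(v,2r)$, and has at most $m(\ell-2R-1)+(m+1)(2R+1)\le2Kr$ nodes. Either it belongs to $\mathcal S_v$, or both sides vanish for every $q$.

**Rejecting rivals.** The *rivals* are the other $K-1$ true components and the components of the candidate. There are at most $m$ of them. Port $i\ge1$ *rejects* a rival $q$ if $\|\varphi_{q,i}-\varphi_{p^k,i}\|_\infty>\tau_0$.

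By Lemma 1, a rival that port $i$ does not reject contains the last edge of path $i$, with a weight within $\Delta/4$ of its weight in $p^k$. Both mixtures are $\Delta$-separated. Therefore each port rejects all the true rivals, and all but at most one component of the candidate.

Suppose that some rivals have been assigned to distinct ports that reject them, and let $J\subseteq\{1,\dots,m\}$ be the set of ports used. For $i\in J$, choose a test set $T_i$ on which the two profiles differ by more than $\tau_0$, and let $c_i$ be the rival's value on it. For each test set $T$ of port 0, define

$$\Lambda_T(q)=\beta^mf_q(B)\,\varphi_{q,0}(T)\prod_{i\in J}\big(\varphi_{q,i}(T_i)-c_i\big).$$

Write $\Lambda=\Lambda_{\{s_0\}}$, so that $\Lambda_T(q)=\Lambda(q)\varphi_{q,0}(T)$. Each $\Lambda_T$ vanishes on the assigned rivals, and

$$|\Lambda(p^k)|\ge\beta^m\mu^{dmr}\tau_0^m=\sigma/\beta.$$

By (6) and $\varphi_{q,i}(\{s_i\})=1$, expanding the product expresses $\Lambda_T(q)$ as a linear combination of the $f_q(S)$ with $S\in\mathcal S_v$. The absolute values of the coefficients sum to at most $\beta^m(1+\mu^{-d})^m\le1$. Assigning only the true rivals proves (b). In the setting of (a), we also obtain

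$$\Big|\sum_l\alpha_l\Lambda_T(p^l)-\sum_j\alpha'_j\Lambda_T(q^j)\Big|\le2\eta.\tag{7}$$

**One rival survives.** Suppose that every rival is rejected by some port. Every port rejects at least one of any two rivals, so Hall's theorem assigns all the rivals to distinct ports. Then (7) gives $\alpha_{\min}\sigma/\beta\le2\eta$, which is false. Hence some $q^j$ is rejected by no port.

Every other rival is then rejected by every port, so we can assign all of them. Put $a=\alpha_k\Lambda(p^k)$ and $a'=\alpha'_j\Lambda(q^j)$. By (7),

$$|a\varphi_{p^k,0}(T)-a'\varphi_{q^j,0}(T)|\le2\eta\quad\text{for every }T.$$

Taking $T=\{s_0\}$ gives $|a-a'|\le2\eta$. It follows that

$$\|\varphi_{p^k,0}-\varphi_{q^j,0}\|_\infty\le\frac{2\eta(1+\mu^{-d})}{|a|}\le\frac{2\eta}{\alpha_{\min}\sigma}=\frac{\epsilon_*}{8A}\le\tau_0.$$

Lemma 1 at port 0 shows that the edges at $v$ agree, and gives (5).

Finally, two true components cannot correspond to the same $j$, since they would differ by less than $\Delta/2$ on a common edge at $v$. So $k\mapsto j$ is injective, and hence bijective. ∎

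### 4.3 Correctness of Algorithm 1

**Lemma 3.** *Assume Conditions 1–3. Suppose that $|\hat X_S-X_S|\le\eta$ for every connected set $S$ of $G$ with at most $2Kr$ nodes. Then Algorithm 1 meets the learning objective.*

*Proof.* **Edges.** A non-adjacent pair is never an outbreak. An edge $e$ has $X_e\ge\alpha_{\min}\mu^{2d}>\eta$, so $\hat X_e>0$. Step 1 therefore finds $G$.

**Fits.** Restrict the true mixture to the edges meeting $\mathrm{Ball}(v,3r)$. This preserves $X_S$ for $S\in\mathcal S_v$. It also preserves tameness on $\mathrm{Ball}(v,2r)$, since tameness at a node depends only on edges within distance $g+2\le r$. Thus FitLocal$(v)$ has a solution. So does FitLocal$(v,\hat p,\epsilon')$, whenever $\hat p$ is within $\epsilon'$ of the truth. Lemma 2(a) applies to every solution.

**Matching.** Lemma 2(a) gives each pair $(v,j)$ a true label. After rounding, its weights at $v$ have error at most $\Delta/8+\epsilon_*/4<\Delta/4$. Hence $(u,i)$ and $(v,j)$ are linked exactly when they have the same true label $k$ and $uv$ is an edge of $G_k$. Each $G_k$ is connected, so the classes are the true labels. Rename the labels to agree with the numbering of the classes. Then $\hat p$ has the correct edge sets, and error at most $\Delta/4$.

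**Refinement.** We show that $\hat p$ always has the correct edge sets and error at most $\epsilon'$. If this holds before a round, each fitted $q^j$ is within $2\epsilon'\le\Delta/2$ of $p^j$ on the edges meeting $\mathrm{Ball}(v,3r)$. Suppose that Lemma 2(a) pairs $k$ with $j$. Then $|p^k_e-p^j_e|<3\Delta/4$ on an edge of $G_k$ at $v$, so $j=k$. The edge sets thus remain correct. By (5), the new error after rounding is at most

$$\frac\Delta8\cdot2\epsilon'+\frac{\epsilon_*}4\le\frac{\epsilon'}2.$$

The loop ends with error at most $\epsilon_*<\epsilon$.

**Priors.** In the last fit, $q^k$ is within $2\epsilon_*$ of $p^k$ on every edge meeting a set $S\in\mathcal S_v$. There are at most $2Kdr$ such edges for each $S$, so coupling them gives $|f_{q^k}(S)-f_{p^k}(S)|\le4Kdr\epsilon_*$. Therefore

$$\Big|\sum_k(\alpha'_k-\alpha_k)f_{p^k}(S)\Big|\le2\eta+4Kdr\epsilon_*\le5Kdr\epsilon_*.$$

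Applying the functional of Lemma 2(b) gives $|\alpha'_k-\alpha_k|\le5Kdr\epsilon_*/\sigma=\epsilon/2$. Rounding adds at most $\epsilon_*/8$. ∎

### 4.4 Finite Sample Complexity

*Proof of Theorem 1.* Each $\hat X_S$ is an average of $M$ independent variables in $[0,N]$, with mean $X_S\le1$ and variance at most $N$. Bernstein's inequality gives

$$\Pr(|\hat X_S-X_S|>\eta)\le2e^{-M\eta^2/(3N)}.$$

A connected set with at most $2Kr$ nodes is the range of a walk of $4Kr$ steps that is allowed to pause. There are thus at most $N(d+1)^{4Kr}$ such sets. The hypothesis of Lemma 3 holds with probability at least $1-\delta$ once

$$M\ge\frac{3N}{\eta^2}\log\frac{2N(d+1)^{4Kr}}{\delta}.$$

The definition of $R$ gives $1/\gamma\le R$ and $1/\Delta\le e^R$. Also $R\le r$ and $\mu\le1/2$. Hence $A$, $1/\beta$ and $1/\tau_0$ are at most $\mu^{-O(dr)}$, and $\eta\ge\alpha_{\min}\epsilon\,\mu^{O(Kdr)}$. This gives the stated sample size.

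For the running time, fix the parameters, which we take to be rational. A local fit has a bounded number of unknowns and of possible edge sets. Once the edge sets are chosen, the bottlenecks are known. All remaining requirements then form a Boolean combination of boundedly many polynomial inequalities of bounded degree, with coefficients of $O(\log M)$ bits.

For a fixed number of variables, such a system can be decided, and a solution approximated to $b$ bits, in time polynomial in $b$ and the input length [5, Chapter 13]. The algorithm performs $O(N\log(2/\epsilon))$ fits. Counting the small outbreaks and matching the labels take time $O(M\operatorname{polylog}M)$. ∎

## 5 Conclusion

Under Conditions 1–3, lists of cases determine any fixed number of spreading networks. The number of cascades needed has the same order in $N$ and $\epsilon$ as with fully observed, labeled cascades.

Several questions remain. Our conditions are sufficient, and Claims 1 and 2 show what can fail without them, but they do not characterize every learnable mixture. In particular, for two graphs with observed transmissions, [10] needs neither a degree bound nor our structural conditions. Our sample bound is exponential in $Kdr$, and the constant in the running time is very large. We do not treat directed graphs. Finally, supercritical epidemics on locally tree-like graphs are not covered. By Claim 2, any solution for that case must use large outbreaks.

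## A The Conditions

### A.1 We need branching (Claim 1)

A *diamond* has nodes $u,a,b,v$. Its edges $ua,ub,av,bv$ have weight $P$, and its edge $ab$ has weight $Q$. Form a chain of diamonds $C_1,C_2,\dots$ of any finite length, joining the node $v$ of each to the node $u$ of the next by a bridge of weight $Y$. Write $x_Y=Y/(1-Y)^2$.

A connected set that crosses a diamond contains $u$, $v$, and one or both of $a,b$. For an interior diamond, the two possibilities give

$$t_1:=x_Yf(\{u,a,v\})=YP^2(1-P)^2(1-Q),$$

$$t_2:=x_Yf(\{u,a,b,v\})=Y\big[QP^2(2-P)^2+(1-Q)P^3(4-3P)\big].$$

For $P\in[0.04,0.05]$, define $Q$ and $Y$ by

$$\frac Q{1-Q}=\frac{(1-P)^2/2-P(4-3P)}{(2-P)^2},\qquad Y=\frac{10^{-4}}{P^2(1-P)^2(1-Q)}.$$

Then $t_1=10^{-4}$ and $t_2=t_1/2$ for every $P$. Both $Q$ and $Y$ are strictly decreasing in $P$, and all weights lie in $[0.04,0.1]$. Thus (1) holds everywhere, and finitely many distinct values of $P$ give separated weightings.

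Let $S$ be a connected set meeting exactly the diamonds $C_i,\dots,C_j$, with $i<j$. By Claim 4(b),

$$f(S)=t_1^{n_1}t_2^{n_2}\;x_Y\,f(S\cap C_i)\,f(S\cap C_j)$$

for some integers $n_1,n_2$. A diamond has 15 nonempty subsets, and is first, last or interior. Subsets of a single diamond therefore give at most 45 functions of $P$. So all the functions $P\mapsto f(S)$, over all chain lengths, lie in one space of dimension at most $45+45^2=2070$.

Take $K=2071$ and distinct values $P_0,\dots,P_K$. There is a nonzero vector $c$ with $\sum_jc_j=0$ and $\sum_jc_jf_{P_j}(S)=0$ for all $S$. Choose a positive probability vector $\pi$ such that the ratios $\pi_j/|c_j|$, for $c_j\ne0$, are distinct. Move from $\pi$ in each of the directions $c$ and $-c$ until a coordinate vanishes. Exactly one coordinate vanishes in each direction, and these two coordinates differ. We obtain two $K$-component mixtures with different sets of weightings and the same outbreak distribution. Their weights and priors do not depend on the length of the chain. ∎

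### A.2 The threshold in Condition 2 (Claim 2)

Give every edge the weight $p$. A connected set $S$ with fewer nodes than the girth induces a tree with $(d-2)|S|+2$ boundary edges. Hence

$$f_p(S)=(1-p)^d\,h(p)^{|S|-1},\qquad\text{where } h(p)=p(1-p)^{d-2}.$$

The function $h$ increases up to $1/(d-1)$ and then decreases. Choose

$$p_1<p_2<\frac1{d-1}<p_2^*<p_1^*$$

with $h(p_i)=h(p_i^*)$ and $dp_1^*/(1+p_1^*)\le1+\nu$. Put

$$c_i=\Big(\frac{1-p_i^*}{1-p_i}\Big)^d\in(0,1),\qquad \alpha'=\frac{1-c_2}{1-c_1c_2},\qquad \alpha=c_1\alpha'.$$

Then $\alpha,\alpha'\in(0,1)$ and $1-\alpha'=c_2(1-\alpha)$. For all the sets above, it follows that

$$\alpha f_{p_1}(S)+(1-\alpha)f_{p_2^*}(S)=\alpha'f_{p_1^*}(S)+(1-\alpha')f_{p_2}(S).\qquad∎$$

### A.3 Graphs that satisfy the conditions (Claim 3)

(a) Choose a shortest path in $G_k$ from $v$ to each of the given nodes. Since $W\le d^\ell$, we have $\ell>R+1$. There are at most $d^{R+1}$ initial segments of length $R+1$, so at least $2Kd^{2R+3}$ of the paths share one. A ball of radius $2R+2$ has at most $d^{2R+3}$ nodes. A greedy choice among these paths therefore gives $2K-1$ endpoints that are far enough apart.

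(b) Around each node, some sphere of radius at most $r$ has at least $W$ nodes. Apply (a).

(c) There are at least $2^r\ge W$ non-backtracking walks of length $r$ from $v$ in $G_k$. By the girth assumption, they are shortest paths of $G$ with distinct endpoints. Apply (a).

(d) Any two neighbors of a node are joined by a path of length at most four around that node, so there are no bottlenecks. For a broom at $(0,0)$, let $\ell=R+1+(2K-2)(R+2)$. For $0\le j\le2K-2$, walk right and then up to $(\ell-j(R+2),\,j(R+2))$. These shortest paths share $R+1$ edges, and their endpoints are at least $2R+4$ apart. ∎

## B Proof of Lemma 1

For a quantity $h$ that depends on the weighting, write $\langle h\rangle=|h(p)-h(q)|$. Set

$$\zeta=\tau/\beta\le\mu/270,\qquad \lambda=9\zeta/\mu.$$

Since $\tau<\beta$, a test set is connected in $G_p$ exactly when it is connected in $G_q$. For such a set, $\langle\log\varphi(T)\rangle\le\zeta$. Let $V_j$ be the set of nodes within distance $j$ of $z$ in $G_p$.

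We use two derivatives:

$$\frac{d\log x_e}{d\log o_e}=1+p_e\in[1,2],\qquad \frac{d\theta_e}{d\log x_e}=\frac{p_e}{1+p_e}.\tag{8}$$

They show that $\langle\log o_e\rangle\le\langle\log x_e\rangle$, and that $\theta_e$ is a convex function of $\log x_e$. We also use that if $\langle\log h_i\rangle\le D$ for positive quantities $h_i$, then $\langle\log\sum_ih_i\rangle\le D$.

### B.1 Loads control edges

**Lemma 4.** *Let $ab$ be an edge of $G$ with an endpoint in $V_{R-1}$. Then $ab$ belongs to $G_p$ if and only if it belongs to $G_q$. If it does, then*

$$\langle\log x_{ab}\rangle\le\max(\langle L_a\rangle,\langle L_b\rangle)+\lambda.$$

*Proof.* Both $a$ and $b$ lie in $U$. Going from $s$ to $z$ and onward gives a walk in $G_p$ from $s$ to $\{a,b\}$ that stays in $U+s$ and has length at most $2R$. Let $T$ be a smallest connected test set that avoids $a$ and $b$, and for which $T+a$ or $T+b$ is connected. The walk shows that $|T|\le2R$, so $T+a+b$ is a test set.

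The two graphs have the same connected test sets, so $T$ is smallest for both. Fix either graph, and let $t\in T$ be adjacent to $a$ or $b$. By minimality, a shortest path from $s$ to $t$ inside $T$ uses all of $T$. So $T$ is an induced path ending at $t$, and $t$ is its only node adjacent to $\{a,b\}$. Below, $t$ denotes this node in whichever graph is being evaluated.

**Case 1: only one of $T+a$ and $T+b$ is connected,** say $T+a$. In either graph, $T+a+b$ is connected exactly when $ab$ is an edge, so the graphs agree on $ab$. If it is an edge, (3) gives

$$\varphi(T+a+b)/\varphi(T+a)=x_{ab}e^{-L_b}.$$

Hence $\langle\log x_{ab}\rangle\le\langle L_b\rangle+2\zeta$.

**Case 2: both are connected.** Put $D_0=\max(\langle L_a\rangle,\langle L_b\rangle)+2\zeta$. By (3), both $\langle\log x_{ta}\rangle$ and $\langle\log x_{tb}\rangle$ are at most $D_0$. Hence $\langle\log\omega\rangle\le D_0$. By (4), we have $\langle\log(1+\kappa)\rangle\le4\zeta$.

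If $ab$ is absent then $\kappa=0$, and otherwise $\kappa\ge2\mu$. Since $\log(1+2\mu)\ge\mu>4\zeta$, the graphs agree on $ab$. Suppose that it is present. For $\kappa\ge2\mu$ we have $(1+\kappa)/\kappa\le1/\mu$, so $\langle\log\kappa\rangle\le4\zeta/\mu$.

Let $\xi=\langle\log x_{ab}\rangle$, and suppose that $\xi>D_0$, since otherwise we are done. Pass from the weighting with the smaller $x_{ab}$ to the other one. By (8), the term $o_{ab}(2+o_{ab})$ grows by a factor of at least $e^{\xi/2}$. The term $x_{ab}\omega$ grows by a factor of at least $e^{\xi-D_0}$. Their sum $\kappa$ thus grows by a factor of at least $e^{(\xi-D_0)/2}$. Therefore $\xi\le D_0+8\zeta/\mu$, and $2\zeta+8\zeta/\mu\le\lambda$. ∎

### B.2 Loads contract

**Lemma 5.** *Let $y\in V_{R-g-3}$. Let $D$ be the largest value of $\langle L_u\rangle$ over nodes $u$ within distance $g+2$ of $y$ in $G_p$. Then*

$$\langle L_y\rangle\le(1-\gamma)D+2\lambda.$$

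*Proof.* Call these nodes $u$ *nearby*. They lie in $V_{R-1}$. By Lemma 4, the two graphs have the same edges at every nearby node, and

$$\langle\log o_e\rangle\le\langle\log x_e\rangle\le D+\lambda\quad\text{for every edge }e\text{ of }G_p\text{ between nearby nodes.}\tag{9}$$

In particular, a neighbor of $y$ is a bottleneck in $G_p$ exactly when it is one in $G_q$.

**Case 1: $y$ has a bottleneck neighbor.** Both weightings then satisfy (1) at $y$. By convexity and (8),

$$L_y(p)-L_y(q)\le\sum_{e\ni y,\ p_e>0}\frac{p_e}{1+p_e}\langle\log x_e\rangle\le(1-\gamma)(D+\lambda).$$

The same bound holds with $p$ and $q$ exchanged.

**Case 2: $y$ has no bottleneck neighbor.** We find a short cycle through $y$, and read $L_y$ from it. All paths below are in $G_p$.

*Two ways to reach $y$.* Let $P$ be a shortest path from $s$ to $y$ inside $U+s$. It is induced, and its length is between $g+4$ and $2R-g-2$. Let its last three nodes be $a^-,a,y$. Since $a$ is not a bottleneck, a path $P'$ of length at most $g$ joins $a^-$ to $y$ and avoids $a$. Let $b$ be the first node of $P'$ adjacent to $y$. Then $b$ is not on $P$.

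Let $H$ consist of the nodes of $P$ before $y$, and the nodes of $P'$ up to $b$. Then $H+y$ is a test set, and the only neighbors of $y$ in $H$ are $a$ and $b$. Both $H\setminus\{a\}$ and $H\setminus\{b\}$ are connected. Applying (3) to these two sets gives

$$\langle\log(x_{ay}e^{-L_y})\rangle\le2\zeta,\qquad \langle\log(x_{by}e^{-L_y})\rangle\le2\zeta.\tag{10}$$

*A cycle with a tail.* Let $Q$ be a shortest path from $a$ to $b$ that uses only $a$ and the nodes of $P'$ up to $b$. It is induced, has at most $g$ edges, and lies within distance $g$ of $y$. Let $t$ be the first node of $P$ with a neighbor on $Q$, and let $T$ be the part of $P$ from $s$ to $t$. Since $s$ is at distance at least $g+4$ from $y$, the path $T$ is disjoint from $Q$, and $t\ne s$.

Suppose that the first and last neighbors of $t$ on $Q$ are at least two edges apart along $Q$. In that case, replace the part of $Q$ strictly between them by $t$, remove $t$ from $T$, and rename the new last node of $T$ as $t$. The new $Q$ is induced, has at most $g$ edges, and is joined to the new $T$ by one edge.

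So in all cases $T$ is joined to $Q$ either by one edge, or by two edges $tc,tc'$ where $cc'$ is an edge of $Q$. The node $t$ and all nodes of $Q$ are nearby, so this description also holds in $G_q$. The set $S=T\cup Q$ is contained in $H$.

*Closing the cycle.* Let $F^{a|b}(S)$ be defined like $F(S)$, but summing over spanning subgraphs with exactly two components, one containing $a$ and the other $b$. Considering which edges at $y$ are used, we get

$$F(S+y)=(o_{ay}+o_{by}+o_{ay}o_{by})F(S)+o_{ay}o_{by}F^{a|b}(S).$$

The route from $a$ to $b$ in $S$ is a chain of bridges and at most one triangle. A subgraph counted by $F^{a|b}$ breaks exactly one link of this chain. Hence $F^{a|b}(S)/F(S)=\sum_{e\in Q}\rho_e$, where $\rho_e=1/o_e$ for a bridge. Breaking the triangle means omitting $cc'$ and keeping exactly one of $tc$ and $tc'$. Its term is therefore

$$\rho_{cc'}=\frac{o_{tc}+o_{tc'}}{F(\{t,c,c'\})}=\frac1{o+(1+o)/\omega}=\frac{(1+o)\,\omega}{1+\kappa}.\tag{11}$$

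Here $o=o_{cc'}$, and $\omega$ and $\kappa$ are as in (4) for $T,c,c'$.

Put $Z=1/o_{ay}+1/o_{by}+\sum_{e\in Q}\rho_e$. By (2),

$$\varphi(S+y)/\varphi(S)=x_{ay}x_{by}e^{-L_y}(1+Z).$$

Dividing by the two quantities in (10) leaves $e^{L_y}(1+Z)$. Therefore

$$\langle L_y\rangle\le\langle\log(1+Z)\rangle+6\zeta.\tag{12}$$

*Contraction.* By (9), the logarithm of each term $1/o_e$ in $Z$ changes by at most $D+\lambda$ between the two weightings. For the triangle term, (9) gives $\langle\log\omega\rangle\le D+\lambda$, and (4) gives $\langle\log(1+\kappa)\rangle\le4\zeta$.

Pass from the weighting with the smaller $o$ to the other one. The second formula for $\rho_{cc'}$ in (11) shows that $\log\rho_{cc'}$ rises by at most $D+\lambda$. The third shows that it falls by at most $D+\lambda+4\zeta$. Hence

$$\langle\log Z\rangle\le D+\lambda+4\zeta.$$

There are at most $g+2$ terms in $Z$, and each is at most $1/\mu$. On this range,

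$$\frac{d\log(1+Z)}{d\log Z}=\frac Z{1+Z}\le1-\frac\mu{g+3}\le1-\gamma.$$

With (12), we conclude that

$$\langle L_y\rangle\le(1-\gamma)(D+\lambda+4\zeta)+6\zeta\le(1-\gamma)D+2\lambda.\qquad∎$$

### B.3 Iterating the contraction

Let $D_j=\max_{u\in V_j}\langle L_u\rangle$. By Lemma 5,

$$D_j\le(1-\gamma)D_{j+g+2}+2\lambda\qquad\text{for }j\le R-g-3.$$

Since $R-1=1+n(g+2)$, applying this $n$ times gives

$$D_1\le e^{-\gamma n}D_{R-1}+2\lambda/\gamma.$$

The map $p_e\mapsto\theta_e$ is $1/\mu$-Lipschitz on $[0,1-\mu]$, so $D_{R-1}\le(d/\mu)\|p-q\|_U$. Also $e^{-\gamma n}\le\mu\Delta/(8d)$.

By Lemma 4, the two graphs have the same edges at $z$. Each such edge satisfies

$$|p_e-q_e|\le\langle\theta_e\rangle\le\langle\log x_e\rangle\le D_1+\lambda\le\frac\Delta8\|p-q\|_U+\frac{3\lambda}\gamma.$$

Finally, $3\lambda/\gamma=A\tau\le\Delta/10$ and $\|p-q\|_U\le1$, so the right side is less than $\Delta/4$. ∎

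## C Lower Bound

*Proof of Theorem 2.* Start from the balanced mixture in which every edge of component $k$ has weight $k/(8K)$. For each of the $2N$ edges $e$, form an instance by raising $p^1_e$ by $3\epsilon$. Every instance is $\Delta$-separated, with weights in $[\mu,1/8]$. No output is within $\epsilon$ of two instances, even after relabeling, because the smallest weight on the modified edge differs by $3\epsilon$.

Let $\mathbb P_0$ be the law of one fully observed cascade in the base mixture, and let $\mathbb P_e$ be its law in instance $e$. The weights at a node sum to at most $1/2$. Counting paths shows that the component of a given node has expected size at most 2. A given node is therefore infected with probability at most $2/N$, and $e$ is tried with probability at most $4/N$. Both bounds hold conditionally on the label.

The two laws differ only when the label is 1 and $e$ is tried. With $p=1/(8K)$, the chain rule for relative entropy gives

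$$\mathrm{KL}(\mathbb P_e\,\|\,\mathbb P_0)\le\frac1K\cdot\frac4N\cdot\frac{(3\epsilon)^2}{p(1-p)}\le\frac{576\,\epsilon^2}N.$$

For a uniformly random $e$, the mutual information between $e$ and $M$ cascades is thus at most $576M\epsilon^2/N$. By Fano's inequality, identifying $e$ with probability $2/3$ requires

$$\frac{576M\epsilon^2}{N}\ge\frac23\log(2N)-\log2.$$

Hence $M=\Omega(N\log N/\epsilon^2)$. ∎
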